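\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Constrained stochastic linear--quadratic control beyond the scalar state: finite cost is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider fully observed stochastic linear--quadratic control in continuous time, with nonnegative controls, constant coefficients, and a positive definite cost. The infinite-horizon value is finite exactly when the system is mean-square stabilizable. For a scalar state, two quadratic programs decide this property. We prove that this criterion has no vector-state counterpart. The stabilizable systems form a semialgebraic set only when the state is scalar, so no finite system of algebraic Riccati equations or linear matrix inequalities describes them even in dimension two. In one fixed higher dimension, stabilizability is equivalent to the halting problem. This holds with one control and one Brownian motion, and with only the input vector varying. With several controls, no algorithm separates null-controllable systems from systems whose second moment grows exponentially under every control. Finally, no terminating algorithm can supply a bound on the optimal cost or a safe positive exploration variance, even from exact coefficients.
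\end{abstract}
\end{frontmatter}

\section{Introduction}

Without control constraints, an infinite-horizon stochastic linear--quadratic (LQ) problem with positive definite cost has a finite value exactly when a linear matrix inequality (LMI) is feasible. An algebraic Riccati equation then gives the optimal feedback in any state dimension \citep{AitRamiZhou}. Sign and cone constraints, which arise from the prohibition of short selling, have a parallel theory with two Riccati equations \citep{LiZhouLim,HuZhou,Wu2020,HuShiXu}. On the infinite horizon, \citet{ChenZhou} characterized conic stabilizability by LMIs. All these constrained results require a scalar state. The reason is state separation: the real line consists of two rays, and homogeneity makes the value quadratic on each of them.

\citet{Wu2026} recently carried this theory into reinforcement learning (RL). They randomize the control, constrain its mean, and prescribe a covariance proportional to the squared state. Their state is again scalar. Their infinite-horizon theorem assumes a uniform bound on the finite-horizon values, and they diagnose the stability of a policy from the signs of two quadratic functions.

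Most control systems have more than one state variable. The first question for a vector-state theory is therefore which condition on the coefficients makes the cost finite. There is reason to expect a simple answer. The problem is convex and fully observed, and an algebraic criterion exists as soon as one removes the constraint, or the noise, or all but one of the state variables. We show that no such answer exists.

Our results fall into four parts.
\begin{enumerate}
\item \textbf{Undecidability.} There are fixed rational matrices $A$ and $C$ such that deciding, from a rational vector $b$, whether
\[
dX=(AX+bu)\,dt+CX\,dW,\qquad u\ge0,
\]
is stabilizable is equivalent to the halting problem. The same holds with nondegenerate control-dependent noise (Theorem~\ref{thm:main}).
\item \textbf{No approximation of the growth rate.} With several nonnegative controls, null controllability cannot be distinguished from unavoidable exponential growth (Theorem~\ref{thm:gap}).
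\item \textbf{The exact range of algebraic criteria.} Stabilizability is a semialgebraic condition if and only if the state is scalar (Theorem~\ref{thm:algebraic}).
\item \textbf{Limits on exploration.} Along a family of stabilizable systems, neither the optimal cost nor the reciprocal of the tolerable exploration variance has a computable upper bound (Theorem~\ref{thm:exploration}).
\end{enumerate}

After a discussion of earlier work in Section~\ref{sec:literature}, Section~\ref{sec:formulation} sets up the control problems. Section~\ref{sec:main} proves the first three results, and Section~\ref{sec:learning} treats exploration. Section~\ref{sec:conclusion} records what remains open. Supporting proofs are collected in the appendix.

\subsection{Related literature}\label{sec:literature}

For deterministic linear systems with nonnegative controls, controllability and stabilizability reduce to rank and eigenvector conditions \citep{Brammer,Smirnov}. For unconstrained It\^o systems, the study of stabilizability goes back at least to \citet{Willems}, and new Hautus-type and Kalman-type criteria were obtained by \citet{Sun} and \citet{LuWang}. For the combination of noise and cone constraints, the closest result known to us is the scalar criterion of \citet{ChenZhou}. The exploratory dynamics used below come from \citet{WZZ}, and the constraint on the policy mean from \citet{LiWangZhou} and \citet{Wu2026}.

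Negative results are known for other classes of systems. Stability under arbitrary switching is not semialgebraic \citep{Kozyakin}, and boundedness of matrix products is undecidable \citep{BT}. Uniform stability of continuous-time switched systems was recently shown to be undecidable as well \citep{Switched}, as was the stability of saturated systems earlier \citep{BBKT}. \citet{Fijalkow} proved undecidability of reachability for discrete-time linear systems with certain nonconvex control sets. Closest to our intermediate steps are the undecidability of a common invariant cone for finitely many matrices \citep{Protasov} and of reachability in matrix-exponential semigroups \citep{Ouaknine}. These results do not apply directly here. Our controller cannot choose which matrix acts, the noise runs its flow in both directions, and stabilizability concerns second moments from all initial states.

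We use several classical ideas. The passage from Diophantine equations to trigonometric inequalities is due to \citet{Richardson}, and \citet{Laczkovich} showed that the constant $\pi$ can be avoided in it. The damping feedback in Proposition~\ref{prop:cone} is a one-sided stochastic form of that of \citet{JQ}. Lemma~\ref{lem:support} is a case of the support theorem of \citet{SV}, proved by the pathwise method of \citet{Sussmann}. The control in Theorem~\ref{thm:gap} comes from the usual variational duality between observability and controllability. The main new steps are the construction in Theorem~\ref{thm:encoding} and the planar example in Theorem~\ref{thm:algebraic}.

\section{Problem Formulation}\label{sec:formulation}

\subsection{Notation}

We use the following conventions:
\begin{itemize}
\item $\|\cdot\|$: the Euclidean norm; $x^\pm:=\max\{\pm x,0\}$;
\item $\mathbb S^d$: the symmetric $d\times d$ matrices, with the orders $\succeq$ and $\succ$;
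\item $\mathcal E_k$: the functions on $\R^k$ that are polynomials with rational coefficients in $w_j$, $\sin w_j$, and $\cos w_j$, $1\le j\le k$;
\item a pair of $d\times d$ matrices is \emph{irreducible} if its only common invariant subspaces are $\{0\}$ and $\R^d$;
\item $\mathcal H$: the set of $\theta\in\mathbb N$ such that the $\theta$th Turing machine halts on empty input.
\end{itemize}
The filtration is the augmented filtration of a standard Brownian motion $(W_1,\ldots,W_m)$.

\subsection{The vector-state problem with nonnegative controls}

Consider
\begin{equation}\label{eq:state}
dX=(AX+Bu)\,dt+\sum_{j=1}^m(C_jX+D_ju)\,dW_j,\qquad X(0)=x\in\R^d,
\end{equation}
with constant matrices $A,C_j\in\R^{d\times d}$ and $B,D_j\in\R^{d\times n}$. The admissible set $\mathcal U$ consists of the progressively measurable $\R_+^n$-valued processes with $\E\int_0^T\|u\|^2dt<\infty$ for every finite $T$. For $0<T\le\infty$, define
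\[
V_T(x):=\inf_{u\in\mathcal U}\E\int_0^T\bigl(\|X\|^2+\|u\|^2\bigr)dt.
\]
Any other positive definite quadratic running cost changes $V_T$ by a bounded factor. The system is \emph{stabilizable} if for every $x$ some $u\in\mathcal U$ gives $\E\|X(t)\|^2\to0$.

Most of our examples have a single control and take the form
\begin{equation}\label{eq:single}
dX=(AX+bu)\,dt+CX\,dW_1+Du\,dW_2,\qquad b,D\in\R^d.
\end{equation}
If $D=0$, there is only one Brownian motion. If $D\ne0$, the control-dependent noise is nondegenerate, as is assumed by \citet{Wu2020,Wu2026}.

\subsection{Randomized policies}

In the auxiliary problem of \citet{Wu2026}, the action has a nonnegative conditional mean $a$ and a prescribed variance, here $\psi\|X\|^2$ with $\psi\ge0$. Averaging the drift and the quadratic variation of \eqref{eq:single} gives
\begin{equation}\label{eq:explore}
dX=(AX+ba)\,dt+CX\,dW_1+D\sqrt{a^2+\psi\|X\|^2}\,dW_2.
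\end{equation}
The auxiliary value is
\[
V_\infty^\psi(x):=\inf_{a\in\mathcal U}\E\int_0^\infty\bigl[(1+\psi)\|X\|^2+a^2\bigr]dt.
\]

\section{Main Results}\label{sec:main}

We first reduce stabilizability of a class of systems to a question about invariant cones. We then construct systems in this class whose cones encode trigonometric inequalities, and deduce undecidability. The last subsection treats dimension two.

\subsection{From finite cost to stabilizability}

\begin{proposition}\label{prop:equiv}
For system \eqref{eq:state}, the following are equivalent:
\begin{enumerate}
\item[(i)] the system is stabilizable;
\item[(ii)] $V_\infty(x)<\infty$ for every $x$;
\item[(iii)] for some $M$, $V_T(x)\le M\|x\|^2$ for all $x$ and all finite $T$;
\item[(iv)] for some $M,\beta>0$, each $x$ admits a control with $\E\|X(t)\|^2\le Me^{-\beta t}\|x\|^2$ for all $t$.
\end{enumerate}
The stabilizable systems with rational coefficients form a recursively enumerable set.
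\end{proposition}

\begin{proof}
See \ref{app:equiv}.
\end{proof}

Condition (iii) is the vector form of the uniform bound assumed by \citet{Wu2020,Wu2026}. Our lower bounds rest on the following standard identity.

\begin{lemma}[Adjoint identity]\label{lem:adjoint}
Let $Y,Z_1,\ldots,Z_m$ be adapted and square integrable on bounded intervals, with $Y(0)$ deterministic and
\begin{equation}\label{eq:adjoint}
dY=-\Bigl(A^\top Y+\sum_jC_j^\top Z_j\Bigr)dt+\sum_jZ_j\,dW_j.
\end{equation}
Then, for every $u\in\mathcal U$,
\begin{equation}\label{eq:pairing}
\E[X(t)^\top Y(t)]=x^\top Y(0)+\E\int_0^tu^\top\Bigl(B^\top Y+\sum_jD_j^\top Z_j\Bigr)ds.
\end{equation}
If $B^\top Y+\sum_jD_j^\top Z_j\ge0$ and $x=Y(0)$, then $\E\|X(t)\|^2\,\E\|Y(t)\|^2\ge\|x\|^4$.
\end{lemma}

\begin{proof}
Apply It\^o's formula to $X^\top Y$. The stochastic integrals are martingales, because $X$ and $Y$ have square-integrable suprema on bounded intervals. The last assertion follows by the Cauchy--Schwarz inequality.
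\end{proof}

\subsection{Conservative systems and invariant cones}

Call $(A,C)$ \emph{conservative} if
\begin{equation}\label{eq:conservative}
A^\top P+PA+C^\top PC=0\quad\text{for some }P\succ0.
\end{equation}
Let $\Phi$ solve $d\Phi=A\Phi\,dt+C\Phi\,dW_1$ with $\Phi(0)=I$. Then \eqref{eq:conservative} means that $\E[\Phi(t)^\top P\Phi(t)]=P$ for all $t$.

Set $F:=A-C^2/2$. Let $\mathcal S_t$ consist of the products
\begin{equation}\label{eq:products}
e^{s_lC}e^{t_lF}\cdots e^{s_1C}e^{t_1F}e^{s_0C},\qquad s_i\in\R,\quad t_i\ge0,\quad\sum_it_i=t,
\end{equation}
and let $\mathcal S:=\bigcup_{t\ge0}\mathcal S_t$. For $c\in\R^d$, define
\[
\mathcal K(c):=\{x:\ c^\top Sx\ge0\text{ for all }S\in\mathcal S\}.
\]
This is a closed convex cone, and it is invariant under the semigroup $\mathcal S$.

\begin{lemma}\label{lem:support}
For $t>0$, the support of the law of $\Phi(t)$ is the closure of $\mathcal S_t$. Hence $x\in\mathcal K(c)$ if and only if, almost surely, $c^\top\Phi(t)x\ge0$ for all $t$.
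\end{lemma}

\begin{proof}
See \ref{app:support}.
\end{proof}

\begin{proposition}[Cone criterion]\label{prop:cone}
Assume \eqref{eq:conservative} and put $c=Pb$. For every $D$, system \eqref{eq:single} is stabilizable if and only if $\mathcal K(c)=\{0\}$. In that case it is exponentially stabilized by
\begin{equation}\label{eq:feedback}
u=\frac{(c^\top X)^-}{1+D^\top PD}.
\end{equation}
\end{proposition}

\begin{proof}
Let $0\ne y\in\mathcal K(c)$. By \eqref{eq:conservative}, the processes $Y=P\Phi y$, $Z_1=PC\Phi y$, and $Z_2=0$ solve \eqref{eq:adjoint}, and $\E\|Y(t)\|^2$ is bounded. Lemma~\ref{lem:support} gives $b^\top Y\ge0$. Lemma~\ref{lem:adjoint} then excludes stabilizability.

Conversely, let $\mathcal K(c)=\{0\}$ and use \eqref{eq:feedback}. The closed-loop coefficients are Lipschitz and positively homogeneous, and
\begin{equation}\label{eq:dissipation}
\frac d{dt}\E[X^\top PX]=\E[2uc^\top X+u^2D^\top PD]=-(2+D^\top PD)\,\E[u^2].
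\end{equation}
If $\E\int_0^\infty u^2dt=0$, then $X=\Phi x$ and $c^\top\Phi x\ge0$, so $x=0$ by Lemma~\ref{lem:support}. Thus the open sets $\{x:\E[X(T)^\top PX(T)]<x^\top Px\}$ increase with $T$ and cover the unit sphere. Compactness and homogeneity give $T$ and $\rho<1$ such that
\begin{equation}\label{eq:contraction}
\E[X(T)^\top PX(T)]\le\rho\,x^\top Px,\qquad x\in\R^d.
\end{equation}
The Markov property now gives exponential decay.
\end{proof}

\subsection{Encoding sign changes}

\begin{theorem}[Encoding]\label{thm:encoding}
Let $\mathcal G$ be the real span of finitely many elements of $\mathcal E_k$. There exist a dimension $d$, rational matrices $A,C,P$ satisfying \eqref{eq:conservative}, and a linear map $g\mapsto b_g$ from $\mathcal G$ to $\R^d$ with the following properties. The vector $b_g$ is rational when $g\in\mathcal G\cap\mathcal E_k$. For all $g\in\mathcal G$ and $D\in\R^d$, system \eqref{eq:single} with $b=b_g$ is stabilizable if and only if $g$ takes both positive and negative values.
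\end{theorem}

The state will be a vector of moments of a population of finite real sequences. The noise shifts the last entry of every sequence, and the drift appends new entries. One Brownian motion can therefore supply all $k$ arguments of $g$. The drift also creates new sequences at a rate $h$. This term forces every nonzero closed invariant cone to contain one distinguished vector, up to sign, and it can be tuned to make the system conservative.

\begin{proof}
Since $4g=(1+g)^2-(1-g)^2$, we may enlarge $\mathcal G$ and assume that it is spanned by nonnegative functions $g_1,\ldots,g_l\in\mathcal E_k$.

\medskip\noindent\textit{1. The state space.}
Let $\Xi$ be the disjoint union of $\R^1,\ldots,\R^{k+1}$, and let $o=(0)\in\R^1$. Call a function on $\Xi$ \emph{rational} if its restriction to each $\R^j$ lies in $\mathcal E_j$. Define
\[
(\partial f)(w_1,\ldots,w_j):=\frac{\partial f}{\partial w_j}(w_1,\ldots,w_j),\qquad
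(\Lambda f)(w_1,\ldots,w_j):=f(w_1,\ldots,w_j,0),
\]
with $\Lambda f:=0$ on $\R^{k+1}$. Write $w=(w_1,\ldots,w_k)$ and $\Pi(w):=w_1^2\cdots w_k^2$. Define the nonnegative function
\[
h_0:=\begin{cases}
1&\text{on }\R^1,\\
0&\text{on }\R^j,\ 2\le j\le k,\\
\Pi(w)\sum_{i=1}^lw_{k+1}^{2i}\,g_i(w)&\text{on }\R^{k+1}.
\end{cases}
\]
Let $\mathcal V$ be the smallest real vector space that contains $h_0$ and is invariant under $\partial$ and $\Lambda$. Both operators preserve rationality and do not raise the total degree. Hence $\mathcal V$ has a finite basis $v_1,\ldots,v_d$ of rational functions. Every rational function in $\mathcal V$ has rational coordinates in this basis. Indeed, the monomials of degree at most one in each $\sin w_i$ span $\mathcal E_j$ over $\mathbb Q$ and are linearly independent over $\R$.

Put $v=(v_1,\ldots,v_d)^\top$ and $x_0:=v(o)$. The vectors $v(\xi)$, $\xi\in\Xi$, span $\R^d$. We identify $f\in\mathcal V$ with its coordinate vector, so that $f(\xi)=f^\top v(\xi)$. Define rational matrices $G$ and $L$ by $\partial v=Gv$ and $\Lambda v=Lv$. Then
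\begin{equation}\label{eq:moves}
\begin{aligned}
e^{sG}v(w_1,\ldots,w_j)&=v(w_1,\ldots,w_j+s),\\
Lv(w_1,\ldots,w_j)&=v(w_1,\ldots,w_j,0),
\end{aligned}
\end{equation}
where the last vector is zero for $j=k+1$.

The function $h_0$ vanishes at every sequence that has a zero entry before its last position. Both $\partial$ and $\Lambda$ preserve this property, so $v$ has it too. Since also $\Lambda h_0=0$, we obtain
\begin{equation}\label{eq:relations}
L^2=0,\qquad Lx_0=0,\qquad h_0^\top L=0,\qquad h_0^\top x_0=1.
\end{equation}
For $g\in\mathcal G$, let $c_g$ be the function equal to $\Pi g$ on $\R^k$ and to zero elsewhere. It belongs to $\mathcal V$, because $\Lambda\partial^{2i}h_0=(2i)!\,c_{g_i}$.

\medskip\noindent\textit{2. Irreducibility.}
For $h\in\mathcal V$, set
\[
F_h:=L+x_0h^\top-I.
\]
The vector $x_0$ is an eigenvector of $F_h$ with eigenvalue $h(o)-1$. The other $d-1$ eigenvalues equal $-1$, since $F_h+I$ acts as the nilpotent matrix $L$ modulo $x_0$.

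We claim that $(F_{h_0},G)$ is irreducible. By \eqref{eq:relations}, $(F_{h_0}+I)^2=x_0h_0^\top$. A common invariant subspace is therefore invariant under $x_0h_0^\top$, $L$, and $G$. Suppose it contains $x\ne0$. By the definition of $\mathcal V$, the row vectors $h_0^\top S$, with $S$ a product of copies of $L$ and $G$, span all row vectors. Thus $h_0^\top Sx\ne0$ for some such $S$, and the subspace contains $x_0$. By \eqref{eq:moves}, it contains every $v(\xi)$, which proves the claim. Irreducibility is an open condition, by compactness of the Grassmannians. Hence $(F_h,G)$ is irreducible for all $h$ near $h_0$.

The convex cone $\mathcal V_+:=\{f\in\mathcal V:f\ge0\text{ on }\Xi\}$ contains $h_0$ and is invariant under $\Lambda$ and $e^{s\partial}$. Its span is therefore $\mathcal V$, so its interior is nonempty and dense in it. We may thus fix a rational $h_1$ near $h_0$ such that $h_1(o)=1$ and $h=h_1$ satisfies the open conditions
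\begin{equation}\label{eq:open}
h\in\operatorname{int}\mathcal V_+,\qquad h(o)>0,\qquad (F_h,G)\text{ is irreducible}.
\end{equation}

\medskip\noindent\textit{3. Conservation with rational coefficients.}
We take
\[
C=\varepsilon G,\qquad A=F_h+\tfrac12C^2,
\]
with $h$ and $\varepsilon$ still to be chosen. Write $\mathcal L_{h,\varepsilon}(P):=A^\top P+PA+C^\top PC$. Put $p^\top:=h_1^\top(I+L)$. By \eqref{eq:relations}, $p^\top x_0=1$ and $p^\top F_{h_1}=0$. Consider the square linear system
\begin{equation}\label{eq:linear}
\mathcal L_{0,\varepsilon}(P)+ph^\top+hp^\top=0,\qquad Px_0=p,
\end{equation}
in the unknown $(P,h)\in\mathbb S^d\times\R^d$. Every solution satisfies $\mathcal L_{h,\varepsilon}(P)=0$ and $x_0^\top Px_0=1$.

At $\varepsilon=0$, the pair $(pp^\top,h_1)$ is a solution, and the system is nonsingular. To see the latter, let
\[
(L-I)^\top P+P(L-I)+ph^\top+hp^\top=0,\qquad Px_0=0.
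\]
Applying the first equation to $x_0$ gives $h(o)p+h=0$. Pairing with $x_0$ gives $h(o)=0$, and so $h=0$. Then $P=0$, because all eigenvalues of $L-I$ equal $-1$. Consequently, for small rational $\varepsilon>0$, the solution of \eqref{eq:linear} is rational and close to $(pp^\top,h_1)$. In particular, \eqref{eq:open} holds.

It remains to prove $P\succ0$. On $\mathbb S^d$, the operator $\mathcal L_{h_1,0}$ has the algebraically simple eigenvalue $0$, and its other eigenvalues are $-1$ and $-2$. For small $\varepsilon$, the operator $\mathcal L:=\mathcal L_{h,\varepsilon}$ therefore has exactly one eigenvalue with real part above $-1/2$, counted with multiplicity. This eigenvalue is $0$, with eigenvector $P$. Hence $e^{t\mathcal L}I\to\lambda P$ for some real $\lambda$. The map $e^{t\mathcal L}M=\E[\Phi(t)^\top M\Phi(t)]$ preserves order. It follows that $\lambda P\succeq0$ and $P\preceq\|P\|\lambda P$. Evaluating the second inequality at $x_0$ gives $\lambda>0$, so $P\succeq0$.

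If $Px=0$, then $x^\top\mathcal L(P)x=0$ gives $PCx=0$, and $\mathcal L(P)x=0$ then gives $PAx=0$. Thus $\ker P$ is a proper subspace invariant under $F_h$ and $G$. It is trivial by \eqref{eq:open}. We set $b_g:=P^{-1}c_g$.

\medskip\noindent\textit{4. The invariant cones.}
Now $F=F_h$. By Proposition~\ref{prop:cone}, it suffices to show that $\mathcal K(c_g)\ne\{0\}$ exactly when $g\ge0$ or $g\le0$.

Let $\mathcal M$ be the closed convex cone generated by $v(\Xi)$. It is invariant under $e^{sG}$ and $L$ by \eqref{eq:moves}, and under $x_0h^\top$ because $h\ge0$. The power series of $e^{t(F+I)}$ shows that it is invariant under $\mathcal S$. Hence $x_0\in\mathcal K(c_g)$ if $g\ge0$, and $-x_0\in\mathcal K(c_g)$ if $g\le0$.

Conversely, suppose $\mathcal K(c_g)\ne\{0\}$. Its span is invariant under $F$ and $G$, and so equals $\R^d$. As $t\to\infty$, the matrices $e^{-th(o)}e^{t(F+I)}$ converge to the spectral projection onto $\R x_0$. This projection maps $\mathcal K(c_g)$ into itself and does not vanish on it. Thus $x_0$ or $-x_0$ lies in $\mathcal K(c_g)$. After replacing $g$ by $-g$ if necessary, we may assume that $x_0$ does.

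For $w\in\R^k$, we claim that, as $t\downarrow0$,
\begin{equation}\label{eq:expansion}
c_g^\top e^{w_kG}e^{t(F+I)}e^{w_{k-1}G}\cdots e^{t(F+I)}e^{w_1G}x_0=t^{k-1}\Pi(w)g(w)+O(t^k).
\end{equation}
Expand the $k-1$ exponentials of $t(L+x_0h^\top)$. A term of order $t^i$ produces a multiple of some $v(\xi)$. Each factor $L$ lengthens the sequence by one, and each factor $x_0h^\top$ resets its length to one. So $\xi$ has length at most $i+1$, with equality only if all $i$ factors are $L$. Since $c_g$ vanishes off $\R^k$, the orders below $k-1$ contribute nothing. At order $k-1$ all factors must be $L$, and $L^2=0$ forces one from each exponential. This term is $v(w)$, which proves \eqref{eq:expansion}.

The left side of \eqref{eq:expansion} is nonnegative. Hence $\Pi g\ge0$, and $g\ge0$ by continuity.
\end{proof}

\subsection{Main theorem: undecidability of finite cost}

The Davis--Putnam--Robinson--Matiyasevich theorem states that every recursively enumerable subset of $\mathbb N$ is Diophantine \citep{Matiyasevich}. Thus there are $k\ge2$ and a polynomial $Q$ with integer coefficients such that
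\[
\theta\in\mathcal H\iff Q(\theta,z)=0\text{ for some }z\in\mathbb Z^{k-1}.
\]
Let $s(\theta)$ be the least norm of such a solution, with $s(\theta)=\infty$ for $\theta\notin\mathcal H$.

\begin{lemma}\label{lem:richardson}
There is a polynomial $g_\theta$ in $\theta$, with coefficients in $\mathcal E_k$, such that the following hold for every $\theta\in\mathbb N$. The function $g_\theta$ is at least $-1$ and takes a positive value. It takes a negative value if and only if $\theta\in\mathcal H$. If $g_\theta(w)<0$, then $\|w\|\ge s(\theta)$.
\end{lemma}

\begin{proof}
See \ref{app:richardson}.
\end{proof}

\begin{theorem}[Undecidability]\label{thm:main}
There exist a dimension $d_0$, matrices $A,C\in\mathbb Q^{d_0\times d_0}$, and a polynomial map $b:\R\to\R^{d_0}$ with rational coefficients such that, for every $\theta\in\mathbb N$ and every $D\in\R^{d_0}$,
\[
\text{system \eqref{eq:single} with }b=b(\theta)\text{ is stabilizable}\iff\theta\in\mathcal H.
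\]
Consequently, for rational coefficients, each of properties (i)--(iv) in Proposition~\ref{prop:equiv} is undecidable and is many-one equivalent to the halting problem.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:encoding} to the span of the coefficients of $g_\theta$ and the function $1+\|w\|^2$, and put $b(\theta):=b_{g_\theta}$. The extra function is needed only in Section~\ref{sec:learning}. Lemma~\ref{lem:richardson} gives the stated equivalence. The reduction in the other direction follows from recursive enumerability in Proposition~\ref{prop:equiv}.
\end{proof}

The set of stabilizable input vectors is also not definable in any o-minimal expansion of the real field. Otherwise its preimage under $b(\cdot)$ would be a finite union of intervals and points, and $\mathcal H$ would be finite or cofinite. This excludes finite criteria built from exponentials and logarithms as well.

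Theorem~\ref{thm:main} extends to every rational polyhedral control cone that is not a subspace, since a rational linear functional maps such a cone onto $\R_+$. For subspaces, the LMI test applies.

The construction also reaches the finite horizon. We keep the objects $P$, $x_0$, $h$, and $\mathcal M$ associated with Theorem~\ref{thm:main}, and write $c:=Pb(\theta)$.

\begin{corollary}
Fix $T>0$ and $X(0)=x_0$. The control $u\equiv0$ minimizes $\E[\int_0^Tu^2dt+X(T)^\top PX(T)]$ if and only if $\theta\notin\mathcal H$.
\end{corollary}

\begin{proof}
The zero control costs $1$. If $\theta\notin\mathcal H$, then $x_0\in\mathcal K(c)$, and \eqref{eq:pairing} gives $\E[X(T)^\top P\Phi(T)x_0]\ge1$ for every control. Hence $\E[X(T)^\top PX(T)]\ge1$. If $\theta\in\mathcal H$, then \eqref{eq:expansion} and Lemma~\ref{lem:support} show that $c^\top\Phi(t)x_0<0$ with positive probability for some $t<T$. The control \eqref{eq:feedback} is then nonzero on $[0,T]$, and it costs less than $1$ by \eqref{eq:dissipation}.
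\end{proof}

\subsection{Null controllability versus exponential growth}

The systems in Theorem~\ref{thm:main} are marginally stable without control. The next result shows that the difficulty is not confined to growth rates near zero. With the same $A$, $C$, and $c$, consider
\begin{equation}\label{eq:gap}
dX=\bigl[(I-A^\top)X-C^\top\zeta+cu_0\bigr]dt+\zeta\,dW_1,\qquad\zeta=u_1-u_2,
\end{equation}
with the nonnegative control $(u_0,u_1,u_2)\in\R_+\times\R_+^{d_0}\times\R_+^{d_0}$.

\begin{theorem}[No approximation of the growth rate]\label{thm:gap}
If $\theta\in\mathcal H$, there is a finite $T$ such that every initial state of \eqref{eq:gap} can be steered to $X(T)=0$ almost surely. If $\theta\notin\mathcal H$, there are an initial state and $\kappa>0$ such that $\E\|X(t)\|^2\ge\kappa e^{2t}$ for all $t$ and all admissible controls.
\end{theorem}

\begin{proof}
For $y\in\R^{d_0}$, the pair $Y^y=e^{-t}\Phi(t)y$, $Z=CY^y$ solves the adjoint equation of \eqref{eq:gap}. The terms in $\zeta$ cancel in \eqref{eq:pairing}, which leaves
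\begin{equation}\label{eq:gappair}
\E[X(t)^\top Y^y(t)]=X(0)^\top y+\E\int_0^tu_0\,c^\top Y^y\,ds.
\end{equation}
If $\theta\notin\mathcal H$, take $X(0)=y=x_0\in\mathcal K(c)$. Since $\E\|Y^y(t)\|^2=O(e^{-2t})$, Lemma~\ref{lem:adjoint} gives the lower bound.

If $\theta\in\mathcal H$, then $\mathcal K(c)=\{0\}$. Put $I_T(y):=\E\int_0^T[(c^\top Y^y)^-]^2dt$. By Lemma~\ref{lem:support} and compactness, $I_T$ is bounded away from zero on the unit sphere for some $T$. Given $x$, the continuously differentiable function $\frac12I_T(y)-x^\top y$ is therefore coercive and has a minimizer $y^*$. With $u_0:=(c^\top Y^{y^*})^-\ge0$, the first-order condition reads
\[
x^\top y+\E\int_0^Tu_0\,c^\top Y^y\,dt=0\qquad\text{for all }y.
\]
For this $u_0$, equation \eqref{eq:gap} with $X(T)=0$ is a linear backward stochastic differential equation. It has an adapted square-integrable solution $(X,\zeta)$ \citep[Chapter~7]{YongZhou}. Comparison with \eqref{eq:gappair} gives $X(0)=x$. Take $u_1=\zeta^+$ and $u_2=\zeta^-$ componentwise.
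\end{proof}

\subsection{Algebraic criteria and the state dimension}

The dimension $d_0$ is large, but algebraic criteria fail much earlier. By the Tarski--Seidenberg theorem, a condition expressed by finitely many polynomial inequalities and real quantifiers defines a semialgebraic set \citep{BCR}. This covers LMIs, rank and eigenvalue tests, and algebraic Riccati equations that contain finite-dimensional quadratic programs.

\begin{theorem}[Exact range of algebraic criteria]\label{thm:algebraic}
Fix $d,n,m\ge1$. The set of coefficients for which \eqref{eq:state} is stabilizable is semialgebraic if and only if $d=1$.
\end{theorem}

\begin{proof}
For $d=1$ we recall the scalar criterion; compare \citet{ChenZhou}. Put
\[
N_\pm(K):=2(A\pm BK)+\sum_j(C_j\pm D_jK)^2.
\]
If $N_\pm(K_\pm)<0$ for some $K_+,K_-\in\R_+^n$, then $u=K_+X^++K_-X^-$ is stabilizing. If $N_\pm\ge0$ on $\R_+^n$ for one of the signs, the It\^o--Tanaka formula shows that the corresponding $\E[(X^\pm)^2]$ is nondecreasing under every control. Stabilizability is therefore a semialgebraic condition.

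For $d=2$, consider \eqref{eq:single} with $D=0$, $0<\varepsilon\le1/8$, and
\begin{equation}\label{eq:planar}
C=\begin{pmatrix}0&-1\\\varepsilon&0\end{pmatrix},\qquad
A=\alpha I-\frac12\begin{pmatrix}\varepsilon^2&0\\0&1\end{pmatrix},\qquad
b=\begin{pmatrix}1\\0\end{pmatrix}.
\end{equation}
Let $\alpha^*(\varepsilon)$ be the supremum of the $\alpha$ for which this system is stabilizable. Multiplying state and control by $e^{\alpha t}$ maps the trajectories for $\alpha=0$ onto those for general $\alpha$.

At $\alpha=0$, the system is conservative with $P=I$. Since $C^2=-\varepsilon I$, we have $e^{\pi C/\sqrt\varepsilon}=-I$. Thus $\mathcal K(b)$ is a $C$-invariant subspace of $\{x_1=0\}$, and so it is trivial. Proposition~\ref{prop:cone} gives exponential decay, whence $\alpha^*(\varepsilon)>0$.

In \ref{app:planar} we construct, for $\alpha=0$, a solution of \eqref{eq:adjoint} with
\begin{equation}\label{eq:flat}
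Y(0)=b,\qquad b^\top Y>0,\qquad \E\|Y(t)\|^2\le\exp(4\kappa_j\varepsilon^jt)\quad\text{for all integers }j\ge1,
\end{equation}
where $\kappa_j$ depends only on $j$. Lemma~\ref{lem:adjoint} then yields
\[
0<\alpha^*(\varepsilon)\le2\kappa_j\varepsilon^j\qquad\text{for every }j\ge1.
\]
If stabilizability were semialgebraic, so would be $\alpha^*$. But a positive semialgebraic function on $(0,1/8]$ is bounded below by a power of $\varepsilon$ near zero \citep[Section~2.6]{BCR}. This is a contradiction.

For larger $d$, $n$, and $m$, adjoin decoupled coordinates with $dX_i=-X_i\,dt$ and set the additional coefficients to zero.
\end{proof}

The planar argument is unchanged for any fixed $D\ne0$. Nondegenerate control-dependent noise therefore does not restore an algebraic criterion.

\section{Consequences for Exploration and Learning}\label{sec:learning}

An infinite-horizon actor--critic method evaluates the total cost of its current policy, so it needs that cost to be finite. For a scalar state, this can be checked from the coefficients. By Proposition~\ref{prop:cone} and Theorem~\ref{thm:main}, no such check exists in dimension $d_0$, even for the two-region policy \eqref{eq:feedback}. Finiteness of $V_\infty^\psi$ is also undecidable for each fixed $\psi$, since for $D=0$ exploration changes only the cost.

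When $D\ne0$, the variance $\psi$ must be chosen before training. The next theorem shows how small it may have to be. We interpret $1/\infty$ as $0$.

\begin{theorem}[Cost and tolerable exploration]\label{thm:exploration}
In Theorem~\ref{thm:main}, take the nonzero rational vector $D=P^{-1}h$. If $\theta\in\mathcal H$, then $V_\infty^\psi$ is finite for all sufficiently small $\psi>0$. However, there is $\kappa>0$ such that, for every $\theta\in\mathbb N$,
\[
V_\infty(x_0)\ge\kappa\bigl(1+s(\theta)^2\bigr),\qquad
V_\infty^\psi(x_0)=\infty\quad\text{if }\psi\ge\frac1{\kappa(1+s(\theta)^2)^2}.
\]
Hence no algorithm that terminates on every $\theta$ can return, correctly for all $\theta\in\mathcal H$, a rational upper bound on $V_\infty(x_0)$ or a rational $\psi>0$ with $V_\infty^\psi(x_0)<\infty$.
\end{theorem}

\begin{proof}
For $\theta\in\mathcal H$, use \eqref{eq:feedback} as the mean in \eqref{eq:explore}. The coefficients remain Lipschitz and positively homogeneous, and they change by at most $\sqrt\psi\|D\|\|X\|$. By Gronwall's inequality, \eqref{eq:contraction} persists for small $\psi$, with a larger $\rho<1$. The cost is then finite.

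Since $h$ is interior to $\mathcal V_+$, there are $\kappa_0,\kappa_1>0$, independent of $\theta$, such that
\[
c_{1+\|w\|^2}\le\kappa_0h\quad\text{on }\Xi,\qquad h^\top y\ge\kappa_1\|Py\|\quad\text{for }y\in\mathcal M.
\]
Lemma~\ref{lem:richardson} gives $g_\theta(w)\ge-(1+\|w\|^2)/(1+s(\theta)^2)$. Therefore
\begin{equation}\label{eq:almost}
(c+\eta h)^\top y\ge0\quad\text{for }y\in\mathcal M,\qquad\eta:=\frac{\kappa_0}{1+s(\theta)^2}.
\end{equation}

Put $\gamma:=\kappa_1\sqrt\psi$ and $Y(t):=e^{\gamma W_2(t)-\gamma^2t/2}\Phi(t)x_0$. Then $Y(t)\in\mathcal M$ by Lemma~\ref{lem:support}, and $\E[Y^\top PY]=e^{\gamma^2t}$. Let $X$ solve \eqref{eq:explore} from $x_0$. By \eqref{eq:conservative}, the drift of $X^\top PY$ is
\begin{equation}\label{eq:drift}
a\,c^\top Y+\gamma\sqrt{a^2+\psi\|X\|^2}\,h^\top Y
\ \ge\ a\Bigl(c+\frac\gamma2h\Bigr)^{\!\top}Y+\frac{\gamma^2}2X^\top PY.
\end{equation}
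Here we used $\sqrt{a^2+\psi\|X\|^2}\ge(a+\sqrt\psi\|X\|)/2$. If $\psi\ge4\eta^2/\kappa_1^2$, then $\gamma/2\ge\eta$, and the first term on the right is nonnegative by \eqref{eq:almost}. Thus $\E[X^\top PY]\ge e^{\gamma^2t/2}$. The Cauchy--Schwarz inequality gives $\E[X^\top PX]\ge1$ for all $t$, so $V_\infty^\psi(x_0)=\infty$.

Now let $\psi=0$, and take a control with finite cost $J$. Choose $\kappa_2$ such that $\kappa_2^2$ bounds both $\E\|PY(t)\|^2$ and $\E[(h^\top Y(t))^2]$ for all $t$. By \eqref{eq:almost} and \eqref{eq:drift},
\[
\kappa_2\bigl(\E\|X(t)\|^2\bigr)^{1/2}\ge\E[X(t)^\top PY(t)]\ge1-\eta\kappa_2\sqrt{tJ}.
\]
Since the cost is $J$, some $t\le4\kappa_2^2J$ has $\E\|X(t)\|^2\le1/(4\kappa_2^2)$. At that time the inequality gives $4\kappa_2^2\eta J\ge1$. This is the bound on $V_\infty(x_0)$.

Either algorithm in the last assertion would give a computable bound on $s(\theta)$ for $\theta\in\mathcal H$. A finite search for solutions of $Q(\theta,z)=0$ would then decide $\mathcal H$.
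\end{proof}

\section{Conclusion}\label{sec:conclusion}

The scalar-state assumption cannot be removed from the algebraic theory of cone-constrained stochastic LQ control. Algebraic criteria for finite cost exist in dimension one and in no other dimension (Theorem~\ref{thm:algebraic}). In a fixed higher dimension, finite cost is undecidable (Theorem~\ref{thm:main}), and the optimal growth rate cannot be approximated (Theorem~\ref{thm:gap}). Exploration with a prescribed variance needs more prior information than stabilizability and the coefficients, if its level is to come from a terminating procedure (Theorem~\ref{thm:exploration}).

These are worst-case results. They do not exclude numerical approximation on a finite horizon, or learning guarantees under an assumed stability margin. We have not tried to minimize $d_0$, and we do not know whether stabilizability is decidable in dimension two.

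\appendix
\section{Proofs of the supporting results}

\subsection{Proof of Proposition~\ref{prop:equiv}}\label{app:equiv}

Each of (i)--(iv) implies that every unit vector $x$ admits $T>0$ and $u\in\mathcal U$ with $\E\|X(T)\|^2<1/2$. By continuity in $x$ and compactness, there are then finitely many pairs $(T_i,u_i)$ such that
\begin{equation}\label{eq:certificate}
\max_{\|x\|=1}\min_iq_i(x)<\tfrac12,\qquad q_i(x):=\E\|X(T_i;x,u_i)\|^2.
\end{equation}

Conversely, assume \eqref{eq:certificate} and put $\tau_0=0$. At time $\tau_j$, select the first $i$ with $q_i(X(\tau_j)/\|X(\tau_j)\|)<1/2$, or $i=1$ if $X(\tau_j)=0$. Until $\tau_{j+1}:=\tau_j+T_i$, apply $\|X(\tau_j)\|u_i$, evaluated on the Brownian increments after $\tau_j$. Then $\E\|X(\tau_j)\|^2\le2^{-j}\|x\|^2$. The expected cost on $[\tau_j,\tau_{j+1}]$ and the expected supremum of $\|X\|^2$ there are at most a constant times $2^{-j}\|x\|^2$. Since $j\min_iT_i\le\tau_j\le j\max_iT_i$, summation gives (i)--(iv).

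The inequality \eqref{eq:certificate} is strict. By density, we may therefore take each $T_i$ rational and each $u_i$ elementary. This means that $u_i$ is constant on finitely many rational time intervals, with nonnegative rational values determined by whether earlier Brownian increments lie in finitely many rational boxes. Such finite families can be enumerated. For each of them, $q_i$ is a quadratic polynomial whose coefficients can be computed to any accuracy, by the Euler scheme with its explicit error bound and Gaussian integration. When \eqref{eq:certificate} holds, a sufficiently fine grid on the sphere verifies it in finite time. This proves recursive enumerability.\qed

\subsection{Proof of Lemma~\ref{lem:support}}\label{app:support}

For a bounded measurable function $\omega$ on $[0,t]$, let $U_\omega$ solve
\[
\dot U_\omega=e^{-\omega C}Fe^{\omega C}U_\omega,\qquad U_\omega(0)=I.
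\]
It\^o's formula gives $\Phi(t)=e^{W_1(t)C}U_{W_1}(t)$. By Gronwall's inequality, $U_\omega(t)$ is continuous under bounded almost everywhere convergence of $\omega$. As $\omega$ ranges over step functions and $s$ over $\R$, the matrices $e^{sC}U_\omega(t)$ are exactly the products \eqref{eq:products}.

A Brownian path is a uniform limit of step functions, so $\Phi(t)$ lies in the closure of $\mathcal S_t$. Conversely, a step function is a bounded almost everywhere limit of continuous paths that start at $0$ and end at $s$. Every uniform neighborhood of such a path has positive Wiener measure. Hence $\mathcal S_t$ lies in the support of $\Phi(t)$. The last assertion of the lemma follows from path continuity, since elements of $\mathcal S_0$ are limits of elements of $\mathcal S_t$ as $t\downarrow0$.\qed

\subsection{Proof of Lemma~\ref{lem:richardson}}\label{app:richardson}

Let $q\ge1$ bound the degree of $Q$ in $z$, and define the polynomial
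\[
\widetilde Q(\theta,w):=w_k^q\,Q(\theta,w_1/w_k,\ldots,w_{k-1}/w_k).
\]
For a large integer $N\ge2$, the polynomial $R(\theta,w):=N(1+\theta^2+\|w\|^2)^N$ satisfies
\[
\sum_{j=1}^k\Bigl|\frac{\partial\widetilde Q}{\partial w_j}(\theta,w')\Bigr|\le\frac{R(\theta,w)}2\qquad\text{whenever }\max_j|w_j'-w_j|\le1.
\]
Set
\[
g_\theta(w):=(w_k-3)^2+\widetilde Q(\theta,w)^2+R(\theta,w)^2\sum_{j=1}^k\sin^2w_j-1.
\]
Then $g_\theta\ge-1$ and $g_\theta(0)>0$. If $Q(\theta,z)=0$, then $g_\theta(\pi z,\pi)=(\pi-3)^2-1<0$.

Conversely, let $g_\theta(w)<0$. Then $|\sin w_j|<1/R$, so there are integers $z_j$ with $|w_j-\pi z_j|<2/R\le1$. Since $|w_k-3|<1$, we have $z_k=1$. Put $z=(z_1,\ldots,z_{k-1})$. The mean value theorem gives
\[
\pi^q|Q(\theta,z)|=|\widetilde Q(\theta,\pi z,\pi)|\le|\widetilde Q(\theta,w)|+1<2.
\]
The integer $Q(\theta,z)$ is therefore zero. Finally, $|w_j|\ge\pi|z_j|-1\ge|z_j|$ whenever $z_j\ne0$, so $\|w\|\ge\|z\|\ge s(\theta)$.\qed

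\subsection{The adjoint process for the planar system}\label{app:planar}

We prove \eqref{eq:flat} for system \eqref{eq:planar} with $\alpha=0$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ for $|y|\le\sqrt\varepsilon$ and to $0$ for $|y|\ge2\sqrt\varepsilon$. Define the functions
\[
\sigma:=\chi(y)(\varepsilon+y^2),\qquad r:=(1-\chi(y))(\varepsilon+y^2),\qquad\mu:=\varepsilon r-\varepsilon^2/2,
\]
and solve
\[
dy=y\bigl(\sigma-\mu-\tfrac12\bigr)dt+\sigma\,dW_1,\qquad y(0)=0.
\]
For $|y|\ge2\sqrt\varepsilon$, the diffusion vanishes and the drift points toward zero. Hence $|y(t)|\le2\sqrt\varepsilon$ and $0\le\sigma,r\le5\varepsilon$ at all times.

Let $dY_1=\mu Y_1\,dt-yY_1\,dW_1$ with $Y_1(0)=1$, and put $Y_2:=yY_1$. Then $Y_1$ is positive and has moments of all orders. It\^o's formula gives
\[
dY_2=-\tfrac12Y_2\,dt+(\varepsilon-r)Y_1\,dW_1.
\]
Thus $Y=(Y_1,Y_2)^\top$ solves \eqref{eq:adjoint} with $Z_1=(-Y_2,(\varepsilon-r)Y_1)^\top$ and $Z_2=0$.

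The drift of $\|Y\|^2$ is $[2\mu+(\varepsilon-r)^2]Y_1^2=r^2Y_1^2$. Since $r\le1$, and $r=0$ for $|y|\le\sqrt\varepsilon$, this is at most $\varepsilon^{-j}y^{2j}Y_1^2$. The drift of $Y_1^2y^{2j}$ is
\[
Y_1^2\Bigl\{\bigl[y^2-1-(j-1)(1+2\mu)-2j\sigma\bigr]y^{2j}+j(2j-1)\sigma^2y^{2j-2}\Bigr\}.
\]
The square bracket is at most $4\varepsilon-1\le-1/2$. By $\sigma\le5\varepsilon$ and Young's inequality, this drift is at most $Y_1^2(-y^{2j}/4+\kappa_j\varepsilon^{2j})$, where $\kappa_j$ depends only on $j$.

It follows that $U:=\|Y\|^2+4\varepsilon^{-j}Y_1^2y^{2j}$ has drift at most $4\kappa_j\varepsilon^jY_1^2\le4\kappa_j\varepsilon^jU$. Since $U(0)=1$, Gronwall's inequality gives \eqref{eq:flat}.\qed

\end{document}
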